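# Recovering Trees from Filtered Data: A Short Proof of Identifiability with Seven Taxa

Claude

*Autonomous unpublished manuscript*

## Abstract

Morphological data sets often record only parsimony-informative characters, and models for such data must condition on this filtering. Allman, Holder and Rhodes (2010) proved that under the filtered general Markov model, with any number of states, the tree topology is identifiable for 8 or more taxa, and the numerical parameters on a known tree are identifiable for 7 or more.

Here we derive both results from one lemma of linear algebra about pairs of leaves. The argument is short, treats binary and non-binary trees alike, and gives slightly more: with 7 taxa, the tree and the numerical parameters are identifiable together. A two-state example shows that this joint statement fails for 6 taxa.

## 1. Introduction

A trait is seldom entered in a morphological data matrix unless it helps to group the taxa under study. To account for this, Lewis (2001) conditioned his M$k$ model on a character being variable, and Nylander et al. (2004) conditioned it on a character being parsimony-informative. Inference under such a model can be consistent only if its parameters are identifiable, that is, determined by the distribution of the characters that remain.

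Without filtering, identifiability for the general Markov model is due to Steel (1994) for the tree and to Chang (1996) for the numerical parameters. With filtering it can fail. Steel et al. (1993) found different 4-taxon trees giving the same distribution of informative patterns, and Allman et al. (2010) showed that for M$k$ this happens throughout the parameter space.

The main result of Allman et al. (2010) is that larger trees behave well. Their proof, the only one we know of, has two separate parts. The topology is identified for $n\ge 8$ taxa through determinantal invariants and inequalities modeled on the log-det distance. Then, on a known tree with $n\ge7$, the probabilities of the unobserved patterns are solved for from minors of a flattening, in six cases, and Chang's theorem is applied.

Here we recover the unobserved probabilities without first finding the tree. Fixing the states of all taxa but two leaves a $k\times k$ slice of the joint distribution. The slices that are visibly informative span a space of dimension $k$ exactly when the two taxa form a cherry. That space then contains all slices for the pair, and each of its members is determined by a single row. Using this at two cherries determines the whole distribution. The same lemma also yields the unfiltered theorems of Steel and Chang, so the only outside result we use is that a tree is determined by its quartets.

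Several ingredients come from earlier work. From Allman et al. (2010) we take the plan of completing the distribution, the device of fixing an informative subpattern on some of the taxa, and the matrix product in Lemma 6. Detecting splits by the rank of a flattening goes back to Eriksson (2005) and Allman and Rhodes (2006), and the unfiltered case of Lemma 7 is close to the rank formulas of Casanellas and Fernández-Sánchez (2011) and Snyman et al. (2021). Our recovery of matrices from three leaves is a version of the familiar uniqueness argument for three-way arrays (Kruskal, 1977; Chang, 1996). What we add is the filtered case of Lemma 7 and the two-cherry argument of Appendix B.

We do not revisit the 4-taxon results, nor decide whether the topology alone is identifiable for 5 or 6 taxa.

## 2. Parsimony-informative models

An *$n$-taxon tree* $T$ is an unrooted tree whose leaves are labeled by the taxa $1,\dots,n$ and whose internal nodes have valence at least 3. Two taxa form a *cherry* if they are adjacent to the same node, whatever its valence.

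Fix $k\ge2$. The *general Markov model* GM$k$ assigns a random state $X_v\in[k]=\{1,\dots,k\}$ to each node $v$. Its *numerical parameters* are a distribution $\pi$ for the state at a chosen root and a Markov matrix $M_e$ for each edge $e$, directed away from the root. Our standing assumptions are those of Allman et al. (2010):

1. $\pi$ and the $M_e$ have strictly positive entries;
2. every $M_e$ is non-singular.

For any nodes $u,v$, let $\pi_u$ be the distribution of $X_u$, and put $M_{uv}(i,j)=\Pr(X_v=j\mid X_u=i)$. Bayes' formula gives
$$M_{vu}=\operatorname{diag}(\pi_v)^{-1}M_{uv}^{\mathsf T}\operatorname{diag}(\pi_u),$$
so the root may be moved to any node without changing the process or violating the assumptions. For $u\ne v$, the matrix $M_{uv}$ is the product of the edge matrices along the path from $u$ to $v$, and so is positive and non-singular. We often use the Markov property: given $X_v$, the states in different components of $T-v$ are independent.

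A *pattern* on a set of taxa is an assignment of states to them. It is *(parsimony-)informative* if at least two states each occur at least twice. Any extension of an informative pattern to further taxa is again informative.

Let $P(x)$ be the probability of the pattern $x\in[k]^n$ at the leaves, and let $\mathcal I\subset[k]^n$ be the set of informative patterns. The filtered model $\mathrm{GM}k_{\text{pars-inf}}$ has distribution
$$Q(x)=P(x)/p\quad(x\in\mathcal I),\qquad\text{where } p=\sum_{x\in\mathcal I}P(x).$$
The model GM$k$v is defined in the same way, with the non-constant patterns in place of $\mathcal I$.

## 3. Results

Our main result contains Theorems 4 and 6 of Allman et al. (2010), in the numbering of the arXiv version.

**Theorem 1.** *Let $n\ge7$. Under $\mathrm{GM}k_{\text{pars-inf}}$, and hence under each of its submodels, the distribution $Q$ determines the $n$-taxon tree $T$. It also determines the numerical parameters, up to the choice of root and permutations of the states at internal nodes.*

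No genericity is assumed beyond conditions 1 and 2, and $T$ need not be binary. The theorem is an immediate consequence of the next two statements. The first says that filtering loses no information, even when the tree is unknown.

**Theorem 2.** *Let $n\ge7$, and let $P$ and $P'$ be $\mathrm{GM}k$ distributions on $n$-taxon trees $T$ and $T'$. If their filtered distributions $Q$ and $Q'$ are equal, then $P=P'$.*

**Proposition 3** (Steel, 1994; Chang, 1996). *Let $n\ge3$. Under $\mathrm{GM}k$, the distribution $P$ determines $T$, and determines the numerical parameters up to the choice of root and permutations of the states at internal nodes.*

The lemma underlying both is proved in Appendix A. Theorem 2 is deduced from it in Appendix B and, to keep the paper self-contained, Proposition 3 in Appendix C.

Conditioning a GM$k$v distribution on $\mathcal I$ produces $Q$, which gives the following.

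**Corollary 4.** *Theorem 1 also holds for* GM$k$v *and its submodels.*

Finally, the bound in Theorem 1 cannot be lowered in a statement covering all $k$. An example in Appendix D shows this.

**Proposition 5.** *The numerical parameters of $\mathrm{GM}2_{\text{pars-inf}}$ on the 6-taxon star tree are not identifiable, even up to permutation of the states at the internal node.*

## Appendix A. Identifiability of cherries

We first note that fixing the states of some taxa does not destroy non-singularity along a path.

**Lemma 6.** *Let $u\neq v$ be nodes of $T$, and let $z$ be a pattern on a set $S$ of taxa containing neither $u$ nor $v$. Then the $k\times k$ matrix with entries $\Pr(X_u=i,\,X_v=j,\,X_S=z)$ is positive and non-singular.*

*Proof.* Let $u=v_0,v_1,\dots,v_r=v$ be the path from $u$ to $v$. Deleting its edges leaves one component for each $v_l$. Let $D_l$ be the diagonal matrix whose $i$th diagonal entry is the probability, given $X_{v_l}=i$, that the taxa of $S$ in that component agree with $z$. These entries are positive. The matrix in question is
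$$\operatorname{diag}(\pi_u)\,D_0\,M_{v_0v_1}\,D_1\cdots M_{v_{r-1}v_r}\,D_r,$$
which is positive and non-singular. ∎

For distinct taxa $a,b$ and a pattern $z$ on the other $n-2$ taxa, the *slice* $P_{ab}[z]$ is the $k\times k$ matrix whose $(s,t)$ entry is the value of $P$ at the pattern with $s$ at $a$, $t$ at $b$, and $z$ elsewhere. Slices of any other array indexed by $[k]^n$ are defined in the same way. Write $\mathcal D$ for the space of real diagonal $k\times k$ matrices.

**Lemma 7.** *Let $a,b$ be distinct taxa, adjacent to nodes $u,v$ respectively, and put $A=M_{ua}$ and $B=M_{vb}$. Let $S$ be the set of the other taxa. Suppose that either*

(i) *$n\ge3$ and $Z$ is the set of all patterns on $S$, or*

(ii) *$n\ge7$ and $Z$ is the set of informative patterns on $S$.*

*Let $W$ be the span of the slices $P_{ab}[z]$ with $z\in Z$. If $\{a,b\}$ is a cherry, then $W=A^{\mathsf T}\mathcal DB$. This space has dimension $k$ and contains every slice $P_{ab}[z]$, whether or not $z\in Z$. If $\{a,b\}$ is not a cherry, then $\dim W>k$.*

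*Proof.* For every pattern $z$ on $S$, the Markov property gives
$$P_{ab}[z]=A^{\mathsf T}G_zB,\qquad\text{where } G_z(i,j)=\Pr(X_u=i,\,X_v=j,\,X_S=z).$$
As $A$ and $B$ are non-singular, it is enough to study $V=\operatorname{span}\{G_z: z\in Z\}$.

Since $u$ has valence at least 3, some component $K$ of $T-u$ contains neither $a$ nor $b$. Choose a taxon $c$ in $K$. Likewise choose a taxon $d$ in a component of $T-v$ containing neither $a$ nor $b$. We allow $c=d$.

Next choose $y\in Z$ that remains in $Z$ when its state at any one of $c,d$ is changed. In case (i) any $y$ will do. In case (ii), give state 1 to exactly three taxa of $S$, including $c$ and $d$, and state 2 to the rest. Since $|S|\ge5$, each of these two states still occurs at least twice after the change.

Let $y^s$ be $y$ with its state at $c$ replaced by $s$. Given $X_u$, the states in $K$ are independent of those outside it, and $v\notin K$. Hence $G_{y^s}(i,j)=C(i,s)H(i,j)$, where
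$$
\begin{aligned}
C(i,s)&=\Pr(X_u=i,\ X_c=s,\ \text{the other taxa in $K$ agree with } y),\\
H(i,j)&=\Pr(X_v=j,\ \text{the taxa of $S$ outside $K$ agree with } y\mid X_u=i).
\end{aligned}
$$
By Lemma 6, $C$ is positive and its columns span $\mathbb R^k$. So the matrices $G_{y^s}=\operatorname{diag}(C(\cdot,s))H$, for $s\in[k]$, span $\mathcal DH=\mathcal DG_y$. Varying the state at $d$ instead rescales columns in the same way. Therefore
$$\mathcal DG_y\subseteq V\qquad\text{and}\qquad G_y\mathcal D\subseteq V.$$

If $u=v$, then every $G_z$ is diagonal with positive diagonal. Thus $V=\mathcal D$, and $V$ contains every $G_z$.

If $u\ne v$, then all entries of $G_y$ are positive. The space $\mathcal DG_y$ has dimension $k$, and each of its non-zero members has a row without zeros. The matrix $G_y\operatorname{diag}(1,0,\dots,0)\in V$ is non-zero and has a zero in every row, so it lies outside $\mathcal DG_y$. Thus $\dim V>k$. ∎

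## Appendix B. Identifiability of the unfiltered distribution

*Proof of Theorem 2.* Let $p,p'$ be the probabilities of $\mathcal I$ under $P,P'$, and put
$$E=P/p-P'/p'.$$
By hypothesis $E$ vanishes on $\mathcal I$. We show that it vanishes everywhere, using the following claim.

($*$) *If $\{a,b\}$ is a cherry of $T$, then any slice $E_{ab}[z]$ with a zero row is zero.*

When $z$ is informative, so are all its extensions, and hence $P_{ab}[z]/p=P'_{ab}[z]/p'$. Thus $P$ and $P'$ give the same space $W$ in Lemma 7(ii). By that lemma for $T$, the space $W=A^{\mathsf T}\mathcal DB$ has dimension $k$ and contains all slices $P_{ab}[z]$. Because $\dim W=k$, the lemma for $T'$ shows that $\{a,b\}$ is a cherry of $T'$, so $W$ contains all slices $P'_{ab}[z]$ as well.

Consequently every slice $E_{ab}[z]$ has the form $A^{\mathsf T}\operatorname{diag}(w)B$ with $w\in\mathbb R^k$. Its row $s$ is
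$$\bigl(A(1,s)w_1,\dots,A(k,s)w_k\bigr)B.$$
Since $B$ is non-singular and $A$ is positive, this row vanishes only if $w=0$. This proves ($*$).

Now $T$ has two disjoint cherries. This is clear if $T$ is a star. Otherwise its internal nodes form a tree with at least two ends, and each end is adjacent to at least two taxa. Number the taxa so that $\{1,2\}$ and $\{3,4\}$ are cherries.

Fix any pattern $z$ on the taxa $5,\dots,n$, and choose states $s,t$ so that $(s,t,z)$ is informative. If $z$ shows two different states, take these for $s$ and $t$. If $z$ is constant, take $s=t$ to be another state. Then, with dots denoting arbitrary states,
$$E(s,\cdot,t,\cdot,z)=0.$$
Applying ($*$) to the cherry $\{1,2\}$ gives $E(\cdot,\cdot,t,\cdot,z)=0$. Applying it to $\{3,4\}$ then gives $E(\cdot,\cdot,\cdot,\cdot,z)=0$.

As $z$ was arbitrary, $P/p=P'/p'$. Summing over all patterns shows that $p=p'$, so $P=P'$. ∎

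## Appendix C. Identifiability of the tree and numerical parameters

For a set $Y$ of at least three taxa, the *induced tree* $T|Y$ is the smallest subtree connecting $Y$, with nodes of valence 2 suppressed. The marginal of $P$ on $Y$ is a GM$k$ distribution on $T|Y$. Its edge matrices are of the form $M_{uv}$, so conditions 1 and 2 hold, and Lemma 7(i) applies to it.

*Proof of Proposition 3.* For each set $Y$ of four taxa, Lemma 7(i) determines the cherries of $T|Y$. These determine $T|Y$, since the star has six cherries and the resolved tree $ab|cd$ has only $\{a,b\}$ and $\{c,d\}$. Two $n$-taxon trees, binary or not, that induce the same tree on every set of four taxa are equal (Semple and Steel, 2003, Theorem 6.3.5). Hence $P$ determines $T$.

For each internal node $v$, choose taxa $a_v,b_v,c_v$ in three different components of $T-v$. They induce a star with center $v$. By Lemma 7(i), $P$ determines the space $A^{\mathsf T}\mathcal DB$, where $A=M_{va_v}$ and $B=M_{vb_v}$.

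For $D\in\mathcal D$, the matrix $A^{\mathsf T}DB$ has the same rank as $D$, and its entries sum to the trace of $D$. So the members of this space with rank 1 and entry sum 1 are exactly the $k$ matrices
$$A(i,\cdot)^{\mathsf T}B(i,\cdot),\qquad i\in[k].$$
The row sums and column sums of such a matrix are $A(i,\cdot)$ and $B(i,\cdot)$. Thus $M_{va_v}$ and $M_{vb_v}$ are determined up to a common permutation of their rows, which is a relabeling of the states at $v$. Fix one labeling at each internal node.

Now consider an edge $uv$. If $u$ is internal, at least one of $a_u,b_u$ lies on the same side of this edge as $u$; call it $a$. If $u$ is a leaf, put $a=u$, so that $M_{ua}=I$. Choose $b$ for $v$ in the same way. If $J$ is the joint distribution matrix of $(X_u,X_v)$, then that of $(X_a,X_b)$ is
$$M_{ua}^{\mathsf T}\,J\,M_{vb}.$$
This product is a marginal of $P$, and its outer factors are known and invertible, so $J$ is determined. For any choice of root, $\pi$ and the $M_e$ are marginal and conditional distributions of these matrices $J$. ∎

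Together with Theorem 2, this completes the proof of Theorem 1.

## Appendix D. Non-identifiability on a 6-taxon tree

*Proof of Proposition 5.* Root the star at its center, and take positive numbers $r_1\ne r_2$ and $\lambda_1,\lambda_2$. Give every edge the Markov matrix whose $i$th row is $(1,r_i)/(1+r_i)$, and let $\pi(i)$ be proportional to $\lambda_i(1+r_i)^6/r_i^2$. Conditions 1 and 2 hold.

A pattern with exactly $m$ taxa in state 2 has probability proportional to
$$\lambda_1r_1^{\,m-2}+\lambda_2r_2^{\,m-2},$$
and it is informative exactly when $m=2,3,4$. For $(r_1,r_2,\lambda_1,\lambda_2)=(1,5,1,1)$ the three values are $2,6,26$. For $(2,7,4,1)$ they are $5,15,65$. These triples are proportional, so the two choices give the same $Q$. Their edge matrices have different sets of rows, so they are not related by a permutation of the states at the center. ∎
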